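\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsthm,amsmath,amssymb,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\allowdisplaybreaks
\begin{document}
\title{Age of Information in a Multisource Ber/Geo/1/$B$ Queueing System: The Optimum up to a Constant Factor for Every Storage Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vehicle reports the updates of $N$ Bernoulli sources over one unreliable link. The service times are geometric and source-dependent, and the transmitter can store only $B$ updates. We determine, up to a constant factor, which average ages of information (AoIs) are achievable, for every $N$, every $B$ and all generation and success probabilities. Every causal policy is matched within an absolute constant, for all sources at once, by a stack policy that uses the same storage and never reads an age or a time stamp. The same stack policy matches every doubling age penalty, within a factor that depends only on the doubling constant. It also matches every violation probability within a constant, after a logarithmic dilation of the threshold. For doubling penalties, the optimal total cost is given within a constant factor by a recursion in two variables, and a policy within a constant factor of the optimum is computed in polynomial time. The constants are explicit but large. An example shows that always preempting can be worse than the best bufferless policy by an unbounded factor.
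\end{abstract}

\section{Introduction}
In the Internet of vehicles, one vehicle-to-infrastructure (V2I) link carries several kinds of status data. These are generated at different rates and need different amounts of transmission effort. Their freshness at the roadside unit is measured by the age of information (AoI) \cite{survey}. When the transmitter cannot keep an update of every source, it must decide which updates to admit, which to retransmit and which to give up.

Queueing analysis has evaluated many particular rules for this decision. Average AoIs of multi-source exponential queues were obtained in \cite{yk}. AoI distributions were computed for bufferless and single-buffer systems in discrete time \cite{ad}, for probabilistic preemption among sources \cite{da}, and for per-source buffers \cite{ga}. Zhang and Chen \cite{zc} derived the per-source AoI distribution of the multi-source Ber/Geo/1/1 preemptive queue with heterogeneous service times, which is our starting point. That analysis was later extended to non-preemptive service \cite{zj} and to source-dependent limits on retransmissions \cite{zt}.

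Guarantees against all policies are known in other storage regimes. With one buffer per source, Kadota and Modiano \cite{km} showed that a randomized scheduler is within a factor four of the optimal weighted average AoI. Scheduling when an update must be sent in the slot of its arrival was studied in \cite{hmd}. Recent work on optimizing preemption \cite{sq,liu} concerns a single source.

These results do not say what can be achieved when $N$ sources share $B<N$ places, even for the bufferless transmitter of \cite{zc}. The difficulty is that an update awaiting retransmission takes a place away from the other sources, and the resulting conflicts occur on many time scales at once. To our knowledge, no published policy has a constant-factor guarantee for this problem. We give one for Bernoulli arrivals and geometric service times. The contributions are as follows.
\begin{itemize}
\item For every causal policy with storage $B$, we construct an age-blind stack policy with storage $B$ whose average AoI is larger by at most an absolute constant, for every source. The same policy gives guarantees for all doubling penalties and for violation probabilities (Theorem~\ref{t1}).
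\item For doubling penalties, we express the optimal total cost, within a constant factor, by an explicit recursion (Theorem~\ref{t2}). We also compute a policy within a constant factor of the optimum in polynomial time (Theorem~\ref{t3}).
\end{itemize}
Each comparison is made on the given system and with the same storage. The constants do not depend on $N$, $B$ or the rates. We have not optimized them, and for $B\ge N$ and average AoI the factor four of \cite{km} is much better.

The proofs pass through a tree of retransmission allowances, called a plan. A plan is implemented by a preemptive-resume stack, whose AoI we bound by a drift argument and a distribution function inequality in the style of Burkholder \cite{bu}. Conversely, a plan can be extracted from an arbitrary policy. To do so, we divide time into disjoint sets in which one place is occupied for long periods, and repeat the argument in each set with one place fewer. The choice of these sets adapts Maz'ya's truncation argument \cite{ma}, and the count of deliveries inside them is a local form of the throughput bound in \cite{km}.

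Section II describes the model. Section III presents plans, stack policies and the three theorems. Section IV evaluates two examples, and Section V concludes. The two lemmas are proved in the Appendix.

\section{System Model}
The link is that of \cite{zc}, except that the storage size and the policy are left free. Time is slotted. At the end of slot $t$, source $i\in\{1,\ldots,N\}$ generates an update with time stamp $t$ with probability $q_i\in(0,1]$, independently of everything else.

The transmitter stores at most $B\ge1$ updates, including the one in transmission. In each slot it sends at most one stored update. A transmission of source $i$ succeeds with probability $\gamma_i\in(0,1]$, independently of the past. Feedback is immediate, and a delivered update leaves the storage. After seeing the feedback and the new updates, the transmitter keeps at most $B$ of the stored and new updates. The others are lost.

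A \emph{policy} $\pi$ is any causal, possibly randomized, rule for these decisions. It may use all ages and time stamps, and it need not be stationary. The system in \cite{zc} has $B=1$ and always replaces the stored update by a new one.

The storage is initially empty. Let $U_j(t)$ be the largest time stamp of source $j$ delivered before slot $t$, or $0$ if there is none. The AoI is $\Delta_j(t):=t-U_j(t)$. For a threshold $y$ and a penalty $f$, define
\begin{align}
V_j^\pi(y):=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Pr\{\Delta_j(t)>y\},\qquad
J_j^\pi(f):=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[f(\Delta_j(t))].
\end{align}
The average AoI $\overline\Delta_j^\pi$ is the case $f(y)=y$.

A penalty $f:[0,\infty)\to[0,\infty)$ is \emph{$D$-doubling}, where $D\ge1$, if it is continuous, nondecreasing, and satisfies $f(2y)\le Df(y)$ for all $y$. Examples are $\omega y^m$ with $D=2^m$, and $\ln(1+y)$ and $1-e^{-y/\tau}$ with $D=2$. We write $f(\infty):=\sup f$, $1/0:=\infty$, and
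\begin{align}
C_D:=2D^{8+\log_2D}.
\end{align}

\section{Achievable Per-Source AoI and Near-Optimal Policies}
We first define plans. We then show that every plan yields a policy and that every policy yields a plan, with only constant losses. The theorems follow from these two facts.

\subsection{Definition of a Plan}
A \emph{plan} is a finite rooted tree whose nodes $\sigma$ are sequences of sources. The root is the empty sequence $\varnothing$. Each node carries a vector $x^\sigma\in[0,\infty)^N$ of \emph{allowances} satisfying
\begin{align}
\gamma_ix_i\le1\quad\text{for all }i,\qquad \sum\nolimits_iq_ix_i\le1.\label{feas}
\end{align}
The node $\sigma$ has the child $\sigma i$ exactly when $x_i^\sigma>0$. The depth of the plan is the largest length of a node. Define the \emph{horizons} $h_\sigma$, \emph{weights} $\mu_\sigma$, \emph{rates} $r_j^\sigma$ and \emph{age scales} $a_j^\sigma$ by
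\begin{align}
h_\varnothing&:=\infty,& h_{\sigma i}&:=\max\{1,x_i^\sigma\},& r_j^\sigma&:=\gamma_jq_jx_j^\sigma,\nonumber\\
\mu_\varnothing&:=1,& \mu_{\sigma i}&:=\mu_\sigma q_ix_i^\sigma,& a_j^\sigma&:=\min\{h_\sigma,1/r_j^\sigma\}.
\end{align}
By (\ref{feas}), $r_j^\sigma\le q_j$ and $a_j^\sigma\ge1$. The \emph{profile} and the \emph{cost} of source $j$ are
\begin{align}
\nu_j(y):=\sum\nolimits_\sigma\mu_\sigma\ind\{a_j^\sigma>y\},\qquad c_j(f):=\sum\nolimits_\sigma\mu_\sigma f(a_j^\sigma).
\end{align}

Informally, a node lists the updates in storage, and $x_i^\sigma$ is the mean number of transmissions granted there to each generated update of source $i$. The situation $\sigma$ has frequency about $\mu_\sigma$ and lasts about $h_\sigma$ slots. Source $j$ is either refreshed during it at rate $r_j^\sigma$, or waits for it to end.

\subsection{The Stack Policy of a Plan}
Call source $i$ \emph{active} at $\sigma$ if $r_i^\sigma>0$ and $r_i^\sigma h_\sigma\ge2$. The \emph{stack policy} of a plan keeps the stored updates in order of admission. Their sources form a node $\sigma$, and the last one is the top. In each slot the policy acts as follows.
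\begin{enumerate}
\item The top update, if there is one, is transmitted. After a failure it is dropped with the probability that makes its total probability of leaving in this slot equal to $1/h_\sigma$.
\item If no update has left, at most one new update is put on top. It belongs to the active source $i$ with probability $\lambda_i^\sigma:=q_i\min\{1,x_i^\sigma\}/2$. All other new updates are discarded.
\end{enumerate}
Rule 1 is possible because $\gamma_i\le1/h_{\sigma i}$. To carry out rule 2, examine the active sources in increasing order until an update is admitted. A new update of source $i$ is admitted with probability $\lambda_i^\sigma/(q_i(1-\sum_{l<i}\lambda_l^\sigma))$, where the sum is over active sources. This is at most one, since $\lambda_i^\sigma\le q_i/2$ and $\sum_l\lambda_l^\sigma\le1/2$.

A plan of depth at most $B$ gives a policy with storage $B$. The policy uses neither ages nor time stamps.

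\begin{lem}\label{l1}
Let $\pi'$ be the stack policy of a plan. For every source $j$, every $D$-doubling $f$, every $y>0$ and every integer $k\ge1$,
\begin{align}
\overline\Delta_j^{\pi'}\le34\sum\nolimits_\sigma\mu_\sigma a_j^\sigma,\qquad
J_j^{\pi'}(f)\le C_D\,c_j(f),\qquad
V_j^{\pi'}(34ky)\le2\nu_j(y)+2^{-k}.
\end{align}
\end{lem}
Appendix \ref{appA} contains the proof.

\subsection{A Plan for Every Policy}
The next lemma is the converse. A single plan serves all sources, thresholds and penalties.

\begin{lem}\label{l2}
For every policy $\pi$ with storage $B$ there is a plan of depth at most $\min\{B,N\}$ such that, for every source $j$, every $y\ge0$ and every $D$-doubling $f$,
\begin{align}
\nu_j(y)\le4V_j^\pi(y/32),\qquad c_j(f)\le4D^5J_j^\pi(f).
\end{align}
\end{lem}
Appendix \ref{appB} contains the proof.

\subsection{Achievable AoI, Optimal Cost and Its Computation}
\begin{thm}\label{t1}
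Let $N$, $B$, $(q_i)$ and $(\gamma_i)$ be arbitrary. For every policy $\pi$ with storage $B$ there is a stack policy $\pi'$ with storage $B$ such that, for every source $j$,
\begin{align}
\overline\Delta_j^{\pi'}&\le4352\,\overline\Delta_j^\pi,\\
J_j^{\pi'}(f)&\le4D^5C_D\,J_j^\pi(f)&&\text{for every $D$-doubling }f,\\
V_j^{\pi'}(1088ky)&\le8V_j^\pi(y)+2^{-k}&&\text{for every $y>0$ and integer }k\ge1.\label{viol}
\end{align}
\end{thm}
\begin{proof}
Apply Lemma \ref{l1} to the plan given by Lemma \ref{l2}. For the average AoI take $f(y)=y$ and $D=2$, which gives $34\cdot128=4352$. For (\ref{viol}), use Lemma \ref{l1} at the point $32y$.
\end{proof}

For example, suppose $\pi$ exceeds the threshold $y$ with frequency at most $\varepsilon\in(0,1)$. Then $\pi'$ exceeds $1088\lceil\log_2(1/\varepsilon)\rceil y$ with frequency at most $9\varepsilon$.

Now fix penalties $f_1,\ldots,f_N$, and let $J_B^*:=\inf_\pi\sum_jJ_j^\pi(f_j)$, taken over all policies with storage $B$. For $h\in[1,\infty]$ define $W_0(h):=\sum_jf_j(h)$ and, for $b\ge1$,
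\begin{align}
W_b(h):=\inf_{x}\sum_{i=1}^N\left[f_i\Big(\min\Big\{h,\frac1{\gamma_iq_ix_i}\Big\}\Big)+q_ix_i\,W_{b-1}\big(\max\{1,x_i\}\big)\right],\label{rec}
\end{align}
where $x\ge0$ is subject to (\ref{feas}).

\begin{thm}\label{t2}
If all $f_j$ are $D$-doubling, then
\begin{align}
\frac{W_B(\infty)}{4D^5}\le J_B^*\le C_D\,W_B(\infty).
\end{align}
For the weighted average AoI, $f_j(y)=\omega_jy$, one has $W_B(\infty)/128\le J_B^*\le34\,W_B(\infty)$.
\end{thm}
\begin{proof}
Give the root of a plan the horizon $h$. The total cost $\sum_jc_j(f_j)$ is the term of the root plus the total costs of the subtrees, weighted by $q_ix_i^\varnothing$. The subtrees can be chosen independently. By induction on $b$, $W_b(h)$ is therefore the infimum of the total cost over plans of depth at most $b$. The lower bounds now follow from Lemma \ref{l2} and the upper bounds from Lemma \ref{l1}.
\end{proof}

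Although a plan may have exponentially many nodes, (\ref{rec}) depends on a node only through its horizon and its number of free places. This leads to an algorithm.

\begin{thm}\label{t3}
Let all $f_j$ be $D$-doubling, and put $B':=\min\{B,N\}$ and $G:=\log_2(8N/\min_iq_i)$. A stack policy with storage $B$ and total cost at most $8D^8C_DJ_B^*$ can be computed with $O(B'N^2G^2)$ arithmetic operations and penalty evaluations. It is described by a table with $O(B'NG)$ entries.
\end{thm}
\begin{proof}
Let $\mathcal X$ be the set of integer powers of two in $(1/(8N),1/\min_iq_i]$. It has $O(G)$ elements. Define $\widehat W_b(h)$ as in (\ref{rec}), with $\widehat W_0=W_0$, but restrict $x$ by
\begin{align}
x_i\in\mathcal X\cup\{0\},\qquad\gamma_ix_i\le1,\qquad\sum\nolimits_i\lceil2Nq_ix_i\rceil\le2N,\label{grid}
\end{align}
and allow $x_i=0$ only when $h<\infty$. These constraints imply (\ref{feas}).

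Only $h=\infty$ and the horizons $h\in\mathcal X$ with $h\ge1$ are needed. Given $\widehat W_{b-1}$, each value $\widehat W_b(h)$ is a multiple-choice knapsack problem with $N$ classes, $O(G)$ choices per class and integer capacity $2N$. Dynamic programming over the capacity solves it in $O(N^2G)$ operations. The minimizers form the required table, and they define a plan of total cost $\widehat W_{B'}(\infty)$.

We show by induction on $b$ that $\widehat W_b(h')\le2D^3W_b(h)$ whenever $1\le h'\le h$. The case $b=0$ is clear. For $b\ge1$, let $x$ satisfy (\ref{feas}) and put $a_j:=\min\{h,1/(\gamma_jq_jx_j)\}$. Let $x_i'$ be the largest power of two not exceeding $\max\{x_i,1/N\}/4$. Then $x_i'\ge x_i/8$ and $\sum_iq_ix_i'\le1/2$, and $x'$ satisfies (\ref{grid}). The objective at $x'$ has three parts.
\begin{itemize}
\item The terms containing $f_j$ sum to at most $\sum_jf_j(8a_j)\le D^3\sum_jf_j(a_j)$.
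\item The sources with $x_i<1/N$ have $x_i'\le1/(4N)$. Their recursive terms sum to at most $\widehat W_{b-1}(1)/4\le\sum_jf_j(1)/4\le\sum_jf_j(a_j)/4$.
\item Every other source has $x_i'\le x_i$. By induction, its recursive term is at most $2D^3q_ix_iW_{b-1}(\max\{1,x_i\})$.
\end{itemize}
Adding these bounds and taking the infimum over $x$ completes the induction. By Lemma \ref{l1}, the computed policy has total cost at most $2D^3C_DW_{B'}(\infty)$. By Lemma \ref{l2}, $W_{B'}(\infty)\le4D^5J_B^*$.
\end{proof}

\section{Numerical Results}
We evaluate two examples directly from (\ref{rec}), without simulation. The symbol $\asymp$ denotes equality up to absolute constant factors.

First take three sources with $q_i=\gamma_i$ and $f_i(y)=\gamma_iy$, where $(\gamma_1,\gamma_2,\gamma_3)=(R^{-1},R^{-2/3},1)$ and $R\ge2$. With $v_i:=q_ix_i$, the $i$th summand of (\ref{rec}) becomes
\[
\min\{\gamma_ih,1/v_i\}+v_iW_{b-1}(\max\{1,v_i/\gamma_i\}).
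\]
Dividing all $v_i$ by three shows that the constraint $\sum_iv_i\le1$ can be relaxed to $v_i\le1$ at a constant loss. The minimization then separates. Since $W_0(h)\asymp h$, we obtain
\begin{align}
W_1(h)\asymp\sum\nolimits_i\min\{\gamma_ih,\gamma_i^{-1/3}\}=\min\{h/R,R^{1/3}\}+\min\{hR^{-2/3},R^{2/9}\}+1.
\end{align}
Thus $W_1(\infty)\asymp R^{1/3}$, and $W_1(h)=O(1)$ for $h\le R^{2/3}$.

For $b=2$ and $h=\infty$, sources 2 and 3 contribute $O(1)$. Source 1 contributes $\asymp1/v_1+v_1\min\{v_1R^{1/3},R^{2/9}\}$, whose minimum is of order $R^{1/9}$ and is reached near $v_1=R^{-1/9}$. Taking $v_1=0$ shows that $W_2(h)=O(1)$ for $h\le R$. Hence $W_B(\infty)\asymp1$ for $B\ge3$.

Compare this with always preempting. Let $p_i\le q_i$ be the probability that an update of source $i$ is generated and selected, possibly after thinning, and let $p=\sum_ip_i$. By \cite[Theorem 1]{zc},
\begin{align}
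\overline\Delta_i=1+\frac{\gamma_i+(1-\gamma_i)p}{\gamma_ip_i}.
\end{align}
Limiting the retransmissions divides the fraction by a number at most one \cite[Theorem 1]{zt}. In either case, sources 1 and 3 cost at least $(R-1)p_3+1/p_3\ge2\sqrt{R-1}$.

Table \ref{tab} collects these orders, using Theorem \ref{t2}. Even with the best thinning and retransmission limits, always preempting loses a factor of order at least $R^{1/6}$ against a policy with the same single place.

\begin{table}[ht]
\centering
\caption{Weighted average AoI in the three-source example.}\label{tab}
\begin{tabular}{cccc}
\toprule
Always preempt, $B=1$ & Optimum, $B=1$ & Optimum, $B=2$ & Optimum, $B\ge3$\\
\midrule
$\ge2\sqrt{R-1}$ & $\asymp R^{1/3}$ & $\asymp R^{1/9}$ & $\asymp1$\\
\bottomrule
\end{tabular}
\end{table}

Second, let all $q_i$ equal $q$, with arbitrary $N$, $\gamma_i$ and $D$-doubling penalties. Every child of the root has horizon at most $1/q$, while $a_j^\varnothing\ge1/q$ for every $j$. If all children of the root are made leaves, their total cost is at most $\sum_jf_j(1/q)$, which is at most the cost of the root. Therefore $W_1(\infty)\le2W_B(\infty)$ for every $B$. With equal generation probabilities, one place is thus optimal within a factor depending only on $D$, however different the service times are.

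\section{Conclusions}
For Bernoulli sources with heterogeneous geometric service times, the achievable average AoIs and doubling penalties were characterized within constant factors for every storage size. Stack policies attain these values without using age information. The recursion (\ref{rec}) gives the order of the optimal cost on any given link, and a rounded version of it computes a policy of that order in polynomial time. The best constants and the extension to non-geometric service times remain open.

\appendix
\subsection{Proof of Lemma \ref{l1}}\label{appA}
Fix $j$. If $x_j^\varnothing=0$, then $a_j^\varnothing=\infty$, so $\nu_j(y)\ge1$ and $c_j(f)\ge f(\infty)$, and all three bounds are trivial. Assume from now on that $x_j^\varnothing>0$. Then $j$ is active at the root and every $a_j^\sigma$ is finite.

\emph{Step 1: The stack.}
If $i$ is active at $\sigma$, then (\ref{feas}) and the definitions give
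\begin{align}
h_{\sigma i}\le1/q_i\le1/r_i^\sigma\le h_\sigma/2,\qquad\lambda_i^\sigma h_{\sigma i}=q_ix_i^\sigma/2.\label{half}
\end{align}
So the horizons at least halve along the stack. While an update of source $i$ is stored, the current horizon is at most $1/q_i$, and hence $i$ is inactive. In particular, no source is stored twice.

Let $\sigma(t)$ be the stack in slot $t$. On the reachable nodes it is a finite irreducible Markov chain, and it is aperiodic because the root has a self-loop. The chain moves along the edges of a tree, so its stationary distribution $\xi$ balances each edge, as for preemptive-resume queues \cite{ke}:
\begin{align}
\xi(\sigma i)/h_{\sigma i}=\xi(\sigma)(1-1/h_\sigma)\lambda_i^\sigma.
\end{align}
By (\ref{half}), $\xi(\sigma i)\le\xi(\sigma)q_ix_i^\sigma/2$. Consequently $\xi(\sigma)\le\mu_\sigma/2$ for $\sigma\ne\varnothing$, and the subtree rooted at $\sigma$ has mass at most $2\xi(\sigma)$. Thus the stationary probability that $\sigma$ is a prefix of the stack is at most $\mu_\sigma$. This also holds for the root.

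Let $A(\sigma)$ be the maximum of $a_j^{\sigma'}$ over all prefixes $\sigma'$ of $\sigma$, including $\varnothing$ and $\sigma$. Under $\xi$ we obtain
\begin{align}
\Pr\{A>y\}\le\nu_j(y),\qquad\E[f(A)]\le c_j(f).\label{Abound}
\end{align}

\emph{Step 2: A drift bound.}
Fix $s\ge1$. Call an update of source $j$ \emph{fresh} if its stamp is at least $s$, and let $s+T_s$ be the first slot in which a fresh update is delivered. Put $w(t):=1/A(\sigma(t))$. We claim that for $l\ge1$, on the event $\{T_s\ge l\}$,
\begin{align}
\E\Big[\sum\nolimits_{t=s+l}^{s+T_s}w(t)\ \Big|\ \text{history up to the start of slot }s+l\Big]\le16.\label{clock}
\end{align}

Let $\Phi(\sigma)$ be the sum of $h_{\sigma'}/A(\sigma')$ over those prefixes $\sigma'$ of $\sigma$ at which $j$ is inactive. Suppose there is such a prefix, and let $h$ be the horizon of the shortest one. Its age scale is at least $h/2$, so every denominator in the sum is at least $h/2$. The numerators sum to at most $2h$ by (\ref{half}). Hence $0\le\Phi\le4$.

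If $j$ is inactive at $\sigma(t)$, the departure of the top decreases $\Phi$ by $w(t)$ in expectation. At any node, an admission increases $\Phi$ in expectation by at most $w(t)\sum_i\lambda_i^\sigma h_{\sigma i}\le w(t)/2$.

Next define $M(t)\in[0,1]$. Put $M(t):=1$ for $t>s+T_s$. For earlier $t$, put $M(t):=\gamma_jh_{\sigma'}$ if a fresh update is stored as the last entry of the prefix $\sigma'$, and $M(t):=0$ if no fresh update is stored. When the fresh update is on top, the next value of $M$ has mean
\[
\gamma_j+(1-1/h_{\sigma'})\gamma_jh_{\sigma'}=\gamma_jh_{\sigma'}.
\]
In every other case $M$ cannot decrease. If $t\le s+T_s$ and $j$ is active at $\sigma=\sigma(t)$, then $M(t)=0$, $h_\sigma\ge2$ and $a_j^\sigma=1/r_j^\sigma$. The expected increase of $M$ is then
\begin{align}
(1-1/h_\sigma)\lambda_j^\sigma\gamma_jh_{\sigma j}=(1-1/h_\sigma)r_j^\sigma/2\ge w(t)/4.
\end{align}

Therefore $\Phi(\sigma(t))+4(1-M(t))$ lies in $[0,8]$ and has conditional drift at most $-w(t)/2$ in every slot $t$ with $s<t\le s+T_s$, whether or not $j$ is active. Summing the drifts up to a finite time and letting that time grow proves (\ref{clock}).

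\emph{Step 3: From the drift bound to the AoI.}
For $1\le l<t$, the definitions give
\begin{align}
\{\Delta_j(t)>l\}=\{T_{t-l}\ge l\}.\label{dual}
\end{align}
Since $w$ is bounded below by a positive constant, (\ref{clock}) and Markov's inequality show that $T_s$ has a geometric tail, uniformly in $s$. The joint law of $T_s$ and the subsequent stacks depends only on the law of $\sigma(s)$, which tends to $\xi$. By (\ref{dual}), $(A(\sigma(t)),\Delta_j(t))$ converges in law to a pair $(A,\Delta)$ in which $\Delta$ has a geometric tail. Doubling penalties grow at most polynomially, so $J_j^{\pi'}(f)=\E[f(\Delta)]<\infty$. Also $V_j^{\pi'}(y)=\Pr\{\Delta>y\}$.

Let $\sigma(s)$ have law $\xi$, and let $z\ge1$ be an integer. By (\ref{dual}) and (\ref{clock}),
\begin{align}
\E\Big[\frac{(\Delta-z)^+}{A}\Big]=\sum_{l\ge z}\E\big[w(s+l)\ind\{T_s\ge l\}\big]\le16\Pr\{T_s\ge z\}=16\Pr\{\Delta>z\}.
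\end{align}
This extends to real $z\ge1$ by rounding $z$ down. For $0\le z<1$, use $\Delta-z\le1+(\Delta-1)$ and $A\ge1$. Hence
\begin{align}
\E\big[(\Delta-z)^+/A\big]\le17\Pr\{\Delta>z\},\qquad z\ge0.\label{key}
\end{align}

It follows from (\ref{key}) and (\ref{Abound}) that
\[
\Pr\{\Delta>z+34y\}\le\nu_j(y)+\tfrac12\Pr\{\Delta>z\}.
\]
Iterating $k$ times from $z=0$ gives the bound on $V_j^{\pi'}$.

Now integrate (\ref{key}) against $df(z)$ and add $f(0)$ times its case $z=0$. This gives
\begin{align}
\E\Big[\frac1A\int_0^\Delta f(y)\,dy\Big]\le17\,\E[f(\Delta)].\label{int}
\end{align}
For $f(y)=y$, the Cauchy--Schwarz inequality yields
\[
(\E[\Delta])^2\le\E[A]\,\E[\Delta^2/A]\le34\,\E[A]\,\E[\Delta].
\]
With (\ref{Abound}), this is the bound on the average AoI.

For a $D$-doubling $f$, the integral in (\ref{int}) is at least $(\Delta/2)f(\Delta/2)\ge\Delta f(\Delta)/(2D)$. Hence $\E[f(\Delta)\ind\{\Delta>68DA\}]\le\E[f(\Delta)]/2$, and
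\begin{align}
\E[f(\Delta)]\le2\,\E[f(68DA)]\le2D^{\lceil\log_2(68D)\rceil}\E[f(A)]\le C_D\,c_j(f).
\end{align}
This proves the lemma.\hfill$\square$

\subsection{Proof of Lemma \ref{l2}}\label{appB}
\emph{Step 1: Frequencies.}
Let $Z(t)$ be the set of sources that have a stored update in slot $t$, with $Z(0)$ empty. Consider the events that specify $Z(t-1)$, $Z(t)$ and the source transmitted in slot $t$, possibly together with a condition $\Delta_j(t)\le y$ for an integer $y$. There are countably many. By a diagonal argument, there is a sequence of times $T\to\infty$ along which $T^{-1}\sum_{t\le T}\Pr\{\cdot\}$ converges for all of them. Write $\langle\cdot\rangle$ for these limits.

For a family $\cF$ of sets of sources, define its frequency and its entry rate by
\begin{align}
\varphi(\cF):=\langle Z(t)\in\cF\rangle,\qquad n(\cF):=\langle Z(t-1)\notin\cF,\ Z(t)\in\cF\rangle.
\end{align}
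Clearly $n(\cF)\le\varphi(\cF)$. Entries and exits alternate, so the exit rate also equals $n(\cF)$.

Call source $i$ \emph{$h$-fast} if $q_ih>1$. Call $(\cF,h,b)$ a \emph{regime} if $\varphi(\cF)>0$, $h\in[1,\infty]$, $n(\cF)\le\varphi(\cF)/h$, and every $Z\in\cF$ contains at most $b$ sources that are $h$-fast. In this proof the root of a plan may have any horizon in $[1,\infty]$. Lowering that horizon cannot increase the profile.

We prove the following claim by induction on $b$. \emph{For every regime $(\cF,h,b)$ there is a plan of depth at most $b$, with root horizon $h$, such that}
\begin{align}
\varphi(\cF)\,\nu_j(y)\le4\,\langle Z(t)\in\cF,\ \Delta_j(t)>y/32\rangle\qquad\text{for all }j\text{ and }y\ge0.\label{claim}
\end{align}

\emph{Step 2: The root.}
Write $\varphi:=\varphi(\cF)$. Let $\rho_i\varphi$ be the frequency of slots in which $Z(t)\in\cF$ and source $i$ is transmitted. Then $\sum_i\rho_i\le1$. Put
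\begin{align}
u_i:=\begin{cases}\min\{\rho_i/q_i,\,1/\gamma_i\}&\text{if $i$ is $h$-fast},\\0&\text{otherwise},\end{cases}\qquad x_i^\varnothing:=u_i/8.
\end{align}
These allowances satisfy (\ref{feas}).

Let $y\ge1$ be an integer, and suppose that $t>y$, $Z(t)\in\cF$ and $\Delta_j(t)\le y$. One possibility is that an entry into $\cF$ occurs in the slots $t-y+1,\ldots,t$. Otherwise $Z(t')\in\cF$ for all $t'\in[t-y,t]$, and the slots $t-y,\ldots,t-1$ contain both a generation and a delivery of source $j$. By causality, generations and deliveries of source $j$ in slots with $Z(t')\in\cF$ have frequencies $q_j\varphi$ and $\gamma_j\rho_j\varphi$. Each entry, generation or delivery accounts for at most $y$ values of $t$. Therefore
\begin{align}
\langle Z(t)\in\cF,\ \Delta_j(t)\le y\rangle\le y\varphi\big(1/h+\min\{q_j,\gamma_j\rho_j\}\big).\label{count}
\end{align}
This holds for all real $y\ge0$, since the AoI is a positive integer.

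The minimum in (\ref{count}) equals $\gamma_jq_ju_j=8r_j^\varnothing$ if $j$ is $h$-fast, and it is at most $1/h$ otherwise. In both cases, each of the two terms in parentheses is at most $8/a_j^\varnothing$. If $a_j^\varnothing>y$, then (\ref{count}) at the point $y/32$ is at most $\varphi/2$. Hence
\begin{align}
\varphi\,\ind\{a_j^\varnothing>y\}\le2\,\langle Z(t)\in\cF,\ \Delta_j(t)>y/32\rangle.\label{root}
\end{align}
If all $u_i$ vanish, the plan consists of the root alone, and (\ref{root}) proves (\ref{claim}). This is always the case for $b=0$, because then no $h$-fast source is stored while $Z(t)\in\cF$.

\emph{Step 3: Disjoint regimes with one place fewer.}
Otherwise, number the sources with $u_i>0$ so that $u_1\ge\cdots\ge u_L>0$. For $1\le l\le L$, put
\begin{align}
\cE_l:=\{Z\in\cF:Z\cap\{1,\ldots,l\}\ne\emptyset\},\qquad Q_l:=\sum\nolimits_{i\le l}q_i.
\end{align}
A source must be stored to be transmitted, and at most one is transmitted per slot. Thus
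\begin{align}
\varphi(\cE_l)\ge\varphi\sum\nolimits_{i\le l}q_iu_i\ge\varphi\,u_lQ_l>0.\label{mass}
\end{align}
An entry into $\cE_l$ is either an entry into $\cF$, or it requires one of the sources $1,\ldots,l$ to generate an update at the end of a slot with $Z(t')\in\cF$. Since source 1 is $h$-fast, $1/h<q_1\le Q_l$, and so
\begin{align}
n(\cE_l)\le\varphi/h+\varphi Q_l\le2\varphi Q_l.\label{entry}
\end{align}

Put $l_1:=1$. Given $l_k$, let $l_{k+1}$ be the least $l$ with $\varphi(\cE_l)\ge2\varphi(\cE_{l_k})$. If there is none, put $l_{k+1}:=L+1$ and stop. For each $k$ with $l_k\le L$, define
\begin{align}
\cG_k:=\cE_{l_k}\setminus\cE_{l_{k-1}},\qquad h_k:=\max\{1,u_{l_k}/8\},
\end{align}
where $\cE_{l_0}$ is empty. The $\cG_k$ are disjoint subfamilies of $\cF$, and $\varphi(\cG_k)\ge\varphi(\cE_{l_k})/2>0$.

We check that $(\cG_k,h_k,b-1)$ is a regime. An entry into $\cG_k$ is an entry into $\cE_{l_k}$ or an exit from $\cE_{l_{k-1}}$. By (\ref{entry}) and (\ref{mass}),
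\begin{align}
n(\cG_k)\le4\varphi Q_{l_k}\le4\varphi(\cE_{l_k})/u_{l_k}\le8\varphi(\cG_k)/u_{l_k}.
\end{align}
Together with $n(\cG_k)\le\varphi(\cG_k)$, this gives $n(\cG_k)\le\varphi(\cG_k)/h_k$.

Every $Z\in\cG_k$ contains some source $i\le l_k$. This source is $h$-fast. Since $q_iu_{l_k}\le q_iu_i\le1$, we have $h_k\le1/q_i<h$. So $i$ is not $h_k$-fast, while every $h_k$-fast source is $h$-fast. Thus $Z$ contains at most $b-1$ sources that are $h_k$-fast, as required.

\emph{Step 4: The subtrees.}
By induction, the regime $(\cG_k,h_k,b-1)$ has a plan satisfying (\ref{claim}). Let $\nu_j^{(k)}$ be its profile. Attach a copy of this plan at each child $i$ of the root with $l_k\le i<l_{k+1}$. The horizon of that child is $\max\{1,u_i/8\}\le h_k$, so the profile of the copy is at most $\nu_j^{(k)}$. By (\ref{mass}) and the choice of $l_{k+1}$, the weights of these children satisfy
\begin{align}
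\varphi\sum_{l_k\le i<l_{k+1}}q_ix_i^\varnothing\le\frac{\varphi(\cE_{l_{k+1}-1})}8\le\frac{\varphi(\cE_{l_k})}4\le\frac{\varphi(\cG_k)}2.
\end{align}
Using (\ref{root}), the induction hypothesis and the disjointness of the $\cG_k$, we obtain
\begin{align}
\varphi\,\nu_j(y)&\le\varphi\,\ind\{a_j^\varnothing>y\}+\frac12\sum\nolimits_k\varphi(\cG_k)\nu_j^{(k)}(y)\nonumber\\
&\le2\,\langle Z(t)\in\cF,\ \Delta_j(t)>y/32\rangle+2\sum\nolimits_k\langle Z(t)\in\cG_k,\ \Delta_j(t)>y/32\rangle\nonumber\\
&\le4\,\langle Z(t)\in\cF,\ \Delta_j(t)>y/32\rangle.
\end{align}
This completes the induction.

\emph{Step 5: Conclusion.}
Let $\cF$ consist of all sets of at most $\min\{B,N\}$ sources. Then $\varphi(\cF)=1$ and $n(\cF)=0$, so $(\cF,\infty,\min\{B,N\})$ is a regime. Its plan satisfies
\[
\nu_j(y)\le4\,\langle32\Delta_j(t)>y\rangle\le4V_j^\pi(y/32).
\]
In particular $\sum_\sigma\mu_\sigma=\nu_j(0)\le4$. By Fatou's lemma along the sequence chosen in Step 1,
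\begin{align}
c_j(f)=f(0)\nu_j(0)+\int_0^\infty\nu_j(y)\,df(y)\le4\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[f(32\Delta_j(t))]\le4D^5J_j^\pi(f).
\end{align}
This proves the lemma.\hfill$\square$

\end{document}
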